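# Adaptive Probing for the Exact Shortest Path in Any Network with Independent Edge Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing engine holds a predicted distribution for the length of each edge and can probe a traffic server for current readings. It must identify the exact shortest route, with overall failure probability $\delta$, using few probes. Bhaskara et al. [2020] gave a polylogarithmic approximation for parallel edges and left open general networks with independent edge lengths. We analyze a simple rule for all such networks: draw two posterior samples, and probe when their shortest routes disagree. Probes report readings edge by edge, possibly with noise, and ties are broken by a fixed rule.

For fixed $\gamma>0$, the rule has failure probability at most $(1+\gamma)\delta$. Its expected number of path probes is within a *constant* factor of the optimal number of edge probes. If routes have at most $h$ edges, this gives an $O(h)$-approximation for either kind of probe, which is optimal for efficient algorithms under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A single-edge variant is a constant-factor approximation for parallel edges and for bases of any matroid. With noiseless probes and a known bound $K$ on the optimal number of edge probes, $O(K/\delta)$ historical snapshots can replace all knowledge of the distributions, and this is tight. In contrast, under randomized ETH, competing with policies that may return an *approximately* shortest route is hard within an almost polynomial factor, already for $h=3$.

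## 1 Introduction

Route recommendation combines two sources of information. Learned models predict the travel time of every road segment, cheaply but imperfectly. A traffic server has current data, but each request to it delays the answer to the user. The routing engine must decide which requests are worth making.

Bhaskara et al. [2020] posed this as an adaptive probing problem. For $n$ parallel edges with independent lengths, they gave a greedy policy that is within a factor $O(\log^2(n/\delta))$ of the best adaptive policy and has failure probability $O(\delta)$. Real routes overlap, and their paper treats overlap empirically. It closes by asking about networks in which only the *edges* are independent, as in Nikolova et al. [2006], and about the number of samples needed to learn the distributions.

In this paper we answer both questions for the exact shortest route. A network may have exponentially many routes with strongly correlated lengths, and the optimal policy may be a decision tree of exponential size. We show that one can compete with it using only posterior samples and ordinary shortest path computations.

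### 1.1 Model and Results

The network has $n$ edges with independent lengths, and every route has at most $h$ edges. An *edge probe* returns a reading of one edge. A *path probe* returns a reading of each edge on one route. Readings may be exact or noisy, and noisy probes may be repeated. Let $\mathrm{OPT}_{\rm edge}$ and $\mathrm{OPT}_{\rm path}$ be the least expected numbers of probes of each kind needed to identify the shortest route with probability $1-\delta$.

**General Networks.** In Section 2 we give a policy with failure probability $(1+\gamma)\delta$ that makes $O(\mathrm{OPT}_{\rm edge}/\gamma)$ path probes in expectation. The constant is absolute: it does not depend on the network, the distributions, the noise or $\delta$. This yields an $O(h/\gamma)$-approximation for each kind of probe. Given samplers for the distributions, the expected running time is polynomial in $n$, $\mathrm{OPT}_{\rm edge}$, $1/\delta$ and $1/\gamma$.

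**Short Detours.** For edge probes we also obtain the factor $O(D/\gamma^2)$. Here $D\le 2h$ is the largest number of edges by which the shortest route can change when one length changes. The proof applies to any family of feasible sets, and $D\le2$ for matroid bases. We thus get constant-factor approximations to the Bayes-optimal policy for identifying the best of $n$ alternatives, the best $k$ of them, or a minimum spanning tree. These hold for arbitrary independent priors and per-edge noise, with the same slack in $\delta$.

**Hardness.** In Section 3 we show that the factor $h$ is necessary for both kinds of probe, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We also show that the restriction to exact shortest routes is necessary. Suppose that any route within an additive $\epsilon$ of the optimum is acceptable. Then, under the randomized Exponential Time Hypothesis (ETH), no efficient policy achieves the factor $n^{1/(\log\log n)^{c'}}$ for some constant $c'$, even when $h=3$.

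**Learning from History.** With exact probes, our policy need not estimate any distribution. Given $K\ge\mathrm{OPT}_{\rm edge}$ and fixed $\gamma$, it makes one pass over $O(K/\delta)$ independent snapshots of the network. This number does not depend on $n$, and we prove a matching lower bound.

Our model differs from that of Bhaskara et al. in three ways, so our theorem does not contain theirs.

- Our path probes report each edge and not only the total. On parallel edges the two coincide.
- We take their tolerance $\epsilon$ to be zero, as their experiments do.
- We bound the overall failure probability, while they bound it at every stopping state. This makes our benchmark stronger and our guarantee weaker.

### 1.2 Related Work

**Stochastic Probing.** For identifying the minimum of independent variables with exact probes and no failures, Chaplick et al. [2021] give a 1.45-approximation. Al-Thani and Nagarajan [2025] give constant factors when a tolerance is allowed. Diwan et al. [2026] study the identification of a minimum spanning tree with binary weights, and Ghuge et al. [2026] study certification under correlations.

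The closest result in technique is due to Blanc et al. [2021]. For a Boolean function $f$ of uniform bits, they show that querying by influence achieves error $O(\delta)$ at cost $\mathrm{Inf}(f)/\delta^2$ times the optimum. We also compare with the optimal decision tree through influences, using the inequality of O'Donnell et al. [2005]. Our ratio has no dependence on $\delta$, and we allow general priors and repeated noisy probes. We charge each random probe to the probes that the optimum has yet to make, in the spirit of the vertex cover algorithm of Pitt [1985].

**Shortest Paths under Uncertainty.** Haghtalab et al. [2018] analyze lazy search, which evaluates the edges of optimistic paths. Bhardwaj et al. [2021] treat a Bayesian version through adaptive submodularity, and Hou et al. [2020] use posterior sampling for anytime planning. Karntikoon et al. [2024] approximate distances from few probes when good hints are available. We know of no earlier approximation ratio for general networks and $\delta>0$ that is independent of $n$, $\delta$ and the priors.

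**Pure Exploration.** Querying when two posterior samples disagree goes back to query by committee [Seung et al., 1992]. On parallel edges, our rule is a relative of top-two Thompson sampling [Russo, 2020], which was analyzed asymptotically. Jang et al. [2024] study Bayesian best-arm identification with Gaussian priors and match a lower bound up to a logarithmic factor. Guha and Munagala [2014] compare Thompson sampling with the Bayes-optimal policy for the number of suboptimal pulls. Chen et al. [2014, 2017] give frequentist, gap-dependent bounds for combinatorial families. Our parameter $D$ resembles the exchange width in the first of these papers.

## 2 Independent Edge Model

Let $E$ be a set of $n$ edges, and fix a family of subsets of $E$, called *routes*, each of size at most $h$. The routes may be all $s$–$t$ paths, those with at most $h$ edges, or a list of candidates. For a length vector $x$, let $Q(x)$ be the route of least total length. Ties are broken by a fixed infinitesimal perturbation of the edge lengths. This convention is immaterial when the shortest route is almost surely unique, for example when the lengths have no atoms.

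We use one property of $Q$. If $x$ and $x'$ differ only on $e$, then

$$Q(x)\ne Q(x')\quad\Longrightarrow\quad e\in Q(x)\triangle Q(x'). \tag{1}$$

Indeed, the length of $e$ does not affect the comparison of two routes that agree on $e$. The *detour size* $D$ is the maximum of $|Q(x)\triangle Q(x')|$ over such pairs and all $e$. Clearly $D\le 2h$. For bases of a matroid, including parallel edges, changing one weight causes at most one exchange, so $D\le2$.

**Stochastic Model.** Each edge has a real-valued *record* $\omega_e=(X_e,\xi_{e,1},\xi_{e,2},\dots)$. Here $X_e$ is its length and $\xi_{e,j}$ is its $j$th reading. Records of different edges are independent. The law of each record is arbitrary and already incorporates the predictions. Probes are *exact* if $\xi_{e,j}=X_e$ for all $j$.

We assume that we can compute $Q(x)$, simulate records, and sample $X_e$ conditioned on its readings so far. Given the history of any policy, the records remain independent, each conditioned on its own readings. This follows by induction, since the choice of the next probe depends only on the history and on independent coins.

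### 2.1 Probing Policies and the Main Theorem

A policy chooses probes adaptively, possibly at random, and then outputs a route. It need not have probed that route. It *fails* if the output differs from $Q(X)$.

**Objective.** Let $\mathrm{OPT}_{\rm edge}$ be the infimum of the expected number of probes over edge-probing policies with failure probability at most $\delta$. Define $\mathrm{OPT}_{\rm path}$ in the same way. To avoid trivialities, we round each up to 1 if it is smaller. A path probe can be simulated by $h$ edge probes, so $\mathrm{OPT}_{\rm edge}\le h\cdot\mathrm{OPT}_{\rm path}$.

**Theorem 2.1.** *Let $\delta\in(0,1/2)$ and $\gamma\in(0,1]$. For every route family and all independent records, both versions of* DUEL *(Algorithm 1) fail with probability at most $(1+\gamma)\delta$. In expectation:*

*(a) the path version makes $O(\mathrm{OPT}_{\rm edge}/\gamma)$ path probes, which is $O(h\cdot\mathrm{OPT}_{\rm path}/\gamma)$;*

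*(b) the edge version makes $O(D\cdot\mathrm{OPT}_{\rm edge}/\gamma^2)$ edge probes.*

*Neither version needs to know the optimum. The expected running time, counting each sample and each evaluation of $Q$ as one step, is polynomial in $n$, $\mathrm{OPT}_{\rm edge}$, $1/\delta$ and $1/\gamma$.*

### 2.2 Background: Decision Trees and Influences

Let $\mu$ be a product distribution on records. A *decision tree* opens records one at a time. Each choice, including the decision to stop and the output, is a function of the records already opened.

Let $\omega,\omega'$ be independent draws from $\mu$, and run the tree on $\omega$. Let $z$ agree with $\omega$ on the opened records and with $\omega'$ elsewhere. Let $\alpha_e$ be the probability that record $e$ is opened. Write $\omega^{(e)}$ for $\omega$ with record $e$ resampled independently, and $Q(\omega)$ for the shortest route under the lengths in $\omega$.

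**Lemma 2.2** (O'Donnell et al. [2005]). *The vector $z$ has law $\mu$, and the tree has the same output on $z$ as on $\omega$. For every pseudometric $d$ on routes,*

$$\mathbb E\,d\big(Q(z),Q(\omega')\big)\le\sum_e\alpha_e\;\mathbb E\,d\big(Q(\omega),Q(\omega^{(e)})\big).$$

We include their hybrid argument, since we need this particular form.

*Proof.* The first opened record has the correct law. Given its value, the rest of $z$ is formed in the same way from a subtree. Hence $z\sim\mu$ by induction. The tree sees the same records on $z$ and on $\omega$, so its outputs agree.

Suppose it opens $e_1,\dots,e_\tau$. Let $z^i$ agree with $\omega$ on $e_{i+1},\dots,e_\tau$ and with $\omega'$ elsewhere. Then $z^0=z$ and $z^\tau=\omega'$. Condition on the first $i-1$ opened records, and suppose they determine that $\tau\ge i$ and $e_i=e$. By the first paragraph, applied to the remaining subtree, $z^{i-1}$ has law $\mu$. It does not use $\omega'_e$, and $z^i$ is obtained from it by substituting $\omega'_e$. Thus $(z^{i-1},z^i)$ has the law of $(\omega,\omega^{(e)})$. Now apply the triangle inequality and use $\sum_i\Pr[\tau\ge i,\ e_i=e]=\alpha_e$. $\square$

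### 2.3 Disagreement and a Surrogate Distance

Fix a history $\psi$ of our algorithm, in which edge $e$ has been read $n_e$ times. All probabilities in this subsection are conditioned on $\psi$. Let $\mu$ be the posterior on records and $\nu$ the posterior law of $Q(X)$. The failure probability of the best immediate answer is

$$R=1-\max_P\nu(P).$$

In one *round*, we draw independent routes $A,B\sim\nu$. If $A=B$, we do nothing. Otherwise the *path rule* probes $A$, and the *edge rule* probes a uniformly random edge of $A\triangle B$. Under either rule,

$$\Pr[\text{a probe is made}]=1-\sum_P\nu(P)^2\le 1-(1-R)^2\le 2R. \tag{2}$$

Let $y_e$ be the probability that the round reads $e$.

For the analysis, run any edge-probing policy $\pi$ of finite expected cost from the beginning, on the same records and with its own independent coins. Suppose it reads edge $e$ a total of $n_e^*$ times. Define

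$$\rho=\Pr[\pi\text{ fails}],\qquad \alpha_e=\Pr[n_e^*>n_e],\qquad \Gamma=\sum_e\alpha_ey_e .$$

Our samples are independent of the run of $\pi$, given $\psi$. So $\Gamma$ is the expected number of readings taken in this round that $\pi$ also takes. We show that $\Gamma$ is large whenever $R$ substantially exceeds $\rho$.

Once its coins are fixed, $\pi$ is a decision tree under $\mu$. It takes the first $n_e$ readings of $e$ from $\psi$, and opens record $e$ when it first needs a later reading. The inequalities below are linear in $\rho$ and $(\alpha_e)$, so it suffices to prove them for fixed coins. Let $o$ be the output of $\pi$ on $\omega$. Then $o$ is independent of $\omega'$, and Lemma 2.2 gives

$$\Pr[o\ne Q(z)]=\rho. \tag{3}$$

**Lemma 2.3.** *The path rule satisfies $R\le\rho+2\Gamma$.*

*Proof.* Since $o$ is independent of $\omega'$, we have $R\le\Pr[o\ne Q(\omega')]$. By (3) and Lemma 2.2 with the discrete metric,

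$$R\le\rho+\Pr[Q(z)\ne Q(\omega')]\le\rho+\sum_e\alpha_e\Pr[Q(\omega)\ne Q(\omega^{(e)})].$$

Let $W$ be the probability that $e\in Q(\omega)$ given all other records, and let $w=\mathbb E\,W$. By (1) and concavity,

$$\Pr[Q(\omega)\ne Q(\omega^{(e)})]=2\,\mathbb E[W(1-W)]\le2w(1-w).$$

Finally, $w(1-w)=\Pr[e\in A,\ e\notin B]\le y_e$. $\square$

For the edge rule, this argument loses a factor of order $h$ even when detours are short.

**Example 1.** *Place $h$ pairs of parallel edges in series, with i.i.d. atomless lengths. Then $D=2$. Resampling one edge changes the shortest route with probability $1/3$, but by symmetry the edge rule has $y_e\le 1/(2h)$.*

We therefore replace the discrete metric by a distance that measures a change relative to the spread of the posterior. For routes $P$ and $A$, let $v_P(A)\in\mathbb R^E$ be the uniform probability vector on $A\triangle P$, or zero if $A=P$. Define the pseudometric

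$$d(A,B)=\mathbb E_{P\sim\nu}\,\|v_P(A)-v_P(B)\|_1 .$$

Under the edge rule, $y_e=\mathbb E[v_P(A)_e]$ for independent $A,P\sim\nu$.

**Lemma 2.4.** *For every $u\in(0,1)$, the edge rule satisfies $(1-u)R\le\rho+(8D/u)\,\Gamma$.*

*Proof.* Let $A\neq B$, and put $S=A\triangle P$, $T=B\triangle P$ and $m=\max(|S|,|T|)$. Note that $S\triangle T=A\triangle B$. We first show

$$\frac{|A\triangle B|}{m}\le\|v_P(A)-v_P(B)\|_1\le\frac{2|A\triangle B|}{m}. \tag{4}$$

Each element of $S\triangle T$ has mass at least $1/m$ in one vector and zero in the other. This gives the lower bound. For the upper bound, suppose $|S|=m$. If $T$ is empty, the norm is $1=|S\triangle T|/m$. Otherwise it equals $2(1-|S\cap T|/m)=2|S\setminus T|/m$.

*Resampling one record moves the route little.* Let $A=Q(\omega)$ and $B=Q(\omega^{(e)})$, and suppose they differ. By (1), $e$ lies in one of $S$ and $T$. Hence $1/m\le v_P(A)_e+v_P(B)_e$, and (4) gives

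$$\|v_P(A)-v_P(B)\|_1\le2D\,\big(v_P(A)_e+v_P(B)_e\big).$$

This also holds when $A=B$. Each of $A$ and $B$ has law $\nu$ and is independent of $P$, so $\mathbb E\,d(A,B)\le4Dy_e$. By Lemma 2.2,

$$\mathbb E\,d\big(Q(z),Q(\omega')\big)\le4D\,\Gamma. \tag{5}$$

*A fixed answer is often far from a posterior sample.* For fixed $o$, let

$$U(B)=\Pr_{P\sim\nu}\big[\,|P\triangle o|\le|B\triangle o|\,\big].$$

If $|P\triangle o|\le|B\triangle o|$, then $|P\triangle B|\le2|B\triangle o|$. So for $B\ne o$, the lower bound in (4) gives $d(o,B)\ge U(B)/2$.

Call $B$ *near* if $B=o$ or $U(B)\le u$. Since $U$ is a distribution function evaluated at the distance of $B$, we have $\Pr_{B\sim\nu}[U(B)\le u]\le u$. Moreover, $U$ is minimized at $o$. The set of near routes is therefore either $\{o\}$ or $\{B:U(B)\le u\}$, and its mass is at most $\max(1-R,u)$. Consequently,

$$\Pr\big[d(o,Q(\omega'))>u/2\big]\ge\min(R,1-u)\ge(1-u)R.$$

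On this event, either $o\ne Q(z)$ or $d(Q(z),Q(\omega'))>u/2$. The first has probability $\rho$ by (3). The second has probability at most $8D\Gamma/u$ by (5) and Markov's inequality. $\square$

### 2.4 The DUEL Algorithm

Set $u=\gamma/20$ and $M=\lceil64/u^2\rceil$. The algorithm plays $N$ rounds and then takes a vote. A round in which the two samples agree costs no probe, so the number of probes adapts to the realization.

---

**Algorithm 1** DUEL

---

1: Choose the number of rounds $N$ by simulation (Appendix A.2)
2: **for** $i=1,\dots,N$ **do**
3: &emsp; Draw independent posterior length vectors $Y,Y'$; set $A=Q(Y)$ and $B=Q(Y')$
4: &emsp; **if** $A\ne B$, probe $A$ (path version) or a uniformly random edge of $A\triangle B$ (edge version)
5: **end for**
6: Draw $M$ posterior length vectors and return their most frequent shortest route

---

**Claim 1** (Proved in Appendix A.1). *Given the final history, line 6 fails with probability at most $(1+u)R$.*

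Lemmas 2.3 and 2.4 both imply

$$(1-u)R\le\rho+b\,\Gamma, \tag{6}$$

with $b=2$ for the path version and $b=8D/u$ for the edge version.

**Theorem 2.5.** *Let $K\ge\mathrm{OPT}_{\rm edge}$. With a fixed number $N$ of rounds,* DUEL *makes at most $2(N\delta+bK)/(1-u)$ probes in expectation. If $N\ge bK/(u\delta)$, it fails with probability at most $(1+\gamma/4)\delta$.*

*Proof.* Let $\pi$ have failure probability at most $\delta$ and finite expected cost $K'$. Write $R_i,\rho_i,\Gamma_i$ for the quantities of Section 2.3 after $i$ rounds. Let

$$\Phi_i=\sum_e\max(n_e^*-n_e,\,0)$$

be the number of readings that $\pi$ takes and we have not yet taken. Reading $e$ lowers $\Phi$ by one exactly when $n_e^*>n_e$. Hence $\mathbb E[\Phi_i-\Phi_{i+1}]=\mathbb E\,\Gamma_i$, and

$$\sum_{i<N}\mathbb E\,\Gamma_i\le\mathbb E\,\Phi_0=K'.$$

Also, $\mathbb E\,\rho_i$ is the unconditional failure probability of $\pi$, which is at most $\delta$. Summing (6) and taking the infimum over $\pi$ gives

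$$\sum_{i<N}\mathbb E\,R_i\le\frac{N\delta+bK}{1-u}. \tag{7}$$

The bound on probes follows from (2).

For each route $P$, the posterior probability $\nu_i(P)$ is a martingale. Their maximum is a submartingale, so $\mathbb E\,R_i$ is non-increasing. For $N\ge bK/(u\delta)$, (7) therefore gives $\mathbb E\,R_N\le(1+u)\delta/(1-u)$. By Claim 1, the failure probability is at most

$$\frac{(1+u)^2}{1-u}\,\delta\le(1+4u)\delta\le(1+\gamma/4)\delta. \qquad\square$$

Taking $K=\mathrm{OPT}_{\rm edge}$ and $N=\lceil bK/(u\delta)\rceil$ gives $O(bK/\gamma)$ probes, which are the bounds of Theorem 2.1. Appendix A.2 finishes the proof by choosing $N$ without knowing $K$.

*Remark.* The proof uses independence only through the product form of the posterior. It therefore covers the traffic model of Bhaskara et al., in which candidate paths become independent once a canonical path has been probed exactly. We make that probe first.

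## 3 Limits of Probing: Hardness and Sample Complexity

All probes in this section are exact. An algorithm is *efficient* if it takes the instance as input and runs in expected time polynomial in the input size and $1/\delta$. In the reductions we cut off runs that exceed a large polynomial time bound. By Markov's inequality, this costs at most $1/100$ in success probability.

**Dependence on the Route Length.** In Directed $\ell$-Length-Bounded Cut, we are given a digraph with terminals $s,t$. The goal is a smallest edge set that meets every $s$–$t$ path with at most $\ell$ edges. Lee [2017] proved that, under the Unique Games Conjecture, there is a $c_0>0$ such that approximating this problem within $c_0\ell$ is NP-hard for infinitely many constants $\ell$.

**Theorem 3.1.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a $c>0$ such that the following holds for infinitely many constants $h$ and for either kind of probe. On digraphs whose routes are the $s$–$t$ paths with at most $h$ edges, no efficient algorithm always has failure probability at most $2\delta$ and approximation ratio $ch$. This holds even if the shortest route is always unique.*

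*Proof.* Take a cut instance $H$ with edges $1,\dots,m$ and optimum $k$. We may assume $k\ge\ell$, since smaller cuts can be found by enumeration. Set $h=3\ell$, $p=1/(2m^2)$ and $\delta=p^\ell/16$. Build the network as follows.

- Replace edge $i$ by a path of three edges. The outer two have length zero. The middle one, *gate* $i$, is *open* with probability $p$. Its length is $1+2^{-i-2}$ if open and $\ell+1$ if closed.
- Add connectors of length $\ell+1$ from $s$ to the tail of every gate, from the head of every gate to the tail of every other gate, and from the head of every gate to $t$.
- Add a *default* edge from $s$ to $t$ of length $\ell+1/2$.

Using connectors, any $\ell$ or fewer gates lie on a common route. A route beats the default exactly when it comes from a path of $H$ with at most $\ell$ edges, all open. Such routes have distinct lengths.

Consider the policy that probes the gates of an optimal cut, returns the default if all are closed, and otherwise probes every gate. It never fails. Since $kpm\le1/2$, we get $\mathrm{OPT}_{\rm edge}\le2k$ and $\mathrm{OPT}_{\rm path}\le\lceil k/\ell\rceil+1/2\le3k/\ell$. An algorithm with ratio $\beta$ thus reveals at most $9\beta k$ gates in expectation, in either model.

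Run it on the realization with all gates closed, which has probability at least $1/2$. The set $S$ of revealed gates has $\mathbb E|S|\le18\beta k$. Call the coins *bad* if the output is not the default or $S$ is not a feasible cut.

For bad coins, the algorithm fails on a realization of probability at least $p^\ell/2$. If the output is not the default, it fails when all gates are closed. Otherwise $S$ misses a path with at most $\ell$ edges, and it fails when exactly the gates of that path are open. Hence the coins are bad with probability at most $2\delta/(p^\ell/2)=1/4$.

By Markov's inequality, with probability at least $1/2$ the set $S$ is a feasible cut of size at most $72\beta k$. Feasibility can be checked, so we can repeat the experiment. For $\beta\le c_0h/216$, this contradicts Lee's theorem. $\square$

**Approximately Shortest Routes.** Call a route *acceptable* if its length exceeds the minimum by at most $\epsilon=1/2$. For either kind of probe, let $\mathrm{OPT}^\epsilon$ be the least expected cost of returning an acceptable route with probability $9/10$.

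We use the following theorem of Manurangsi [2017]. There is a constant $c_1>0$ such that, under ETH, no polynomial-time algorithm given a graph on $v$ vertices and an integer $k\le v$ can distinguish these two cases, where $g=v^{1/(\log\log v)^{c_1}}$:

- **Yes:** the graph has a $k$-clique.
- **No:** every $k$ vertices span at most $\binom k2/g$ edges.

The same reduction rules out randomized algorithms under randomized ETH.

**Theorem 3.2.** *Assume randomized ETH. There is a constant $c'$ such that, for either kind of probe, no efficient algorithm always returns an acceptable route with probability at least $1/2$ using at most $n^{1/(\log\log n)^{c'}}\cdot\mathrm{OPT}^\epsilon$ probes in expectation. This holds even if every $s$–$t$ path has three edges and no two routes ever tie.*

*Proof.* Let $(H,k)$ be an instance of the gap problem, with $v$ large. We may assume that $H$ has an edge and $\binom k2\ge g$, since otherwise the cases are easy to distinguish. Thus $k\ge\sqrt g$.

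For each vertex $a$ of $H$, create *outer* edges $(s,a_L)$ and $(a_R,t)$, each open with probability $p=k^{-1/2}$. For each ordered adjacent pair $(a,a')$, create a *middle* edge $(a_L,a'_R)$, open with probability $q=3/k$. The $i$th edge has length $2^{-i}/10$ if open, and one more if closed. Call a route *live* if its three edges are open. Live routes are acceptable, and if one exists then no other route is.

*Yes case.* Probe the $2k$ outer edges of the clique. With probability $1-o(1)$, each side has $(1\pm o(1))\sqrt k$ open edges. Then at least $\lceil0.9k\rceil$ middle edges have both outer edges open, and we probe that many. We find a live route with probability at least $1-e^{-2.7}-o(1)\ge9/10$. Hence $\mathrm{OPT}^\epsilon\le3k$.

An algorithm with ratio $\beta$ therefore returns a live route with probability at least $1/2-1/10$. By Markov's inequality, it does so within $15\beta k$ probes with probability at least $1/5$. Stop it at that budget, and also reveal the edges of its output. At most $L=48\beta k$ edges are revealed.

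*No case.* We bound the probability that any procedure revealing at most $L$ edges, one at a time, reveals a whole live route.

First consider middle edges revealed while one of their outer edges is still hidden. Each lies on a live route with conditional probability at most $pq$. These contribute at most $pqL$.

It remains to consider middle edges revealed after both outer edges are known to be open. Let $S_L,S_R$ be the vertices whose left and right outer edges are eventually revealed. Let $A_L,A_R$ be those whose edges are found open. Write $e(\cdot,\cdot)$ for the number of middle edges between two such sets.

For a fixed set $F$ of outer edges, the process

$$\exp\big(\#\{\text{revealed open edges in }F\}-2p\cdot\#\{\text{revealed edges in }F\}\big)$$

is a supermartingale, because $1+(\mathrm e-1)p\le\mathrm e^{2p}$. Put $\lambda=2\ln v$. Except with probability $v^{-2}$, the final number of revealed open edges in $F$ is at most $2p$ times the number revealed, plus $\lambda$. Apply this to the neighborhoods of the $2v$ vertex copies and to the whole right side. Except with probability $3/v$,

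$$
\begin{aligned}
e(A_L,A_R)&\le2p\,e(S_L,A_R)+\lambda|A_R|\\
&\le4p^2e(S_L,S_R)+2p\lambda L+\lambda(2pL+\lambda).
\end{aligned}
$$

By averaging over $k$-subsets, any $j\ge k$ vertices of $H$ span at most $\binom j2/g$ edges. Since $L\ge k$, it follows that $e(S_L,S_R)\le L^2/g$. So, outside the exceptional event, there are at most

$$J=4p^2L^2/g+4p\lambda L+\lambda^2$$

middle edges of the second kind. The probability that one of the first $J$ is open is at most $qJ$. In total, a live route is revealed with probability at most

$$pqL+qJ+\frac3v=O\Big(\frac{\beta^2}{g}+\frac{\beta\lambda}{\sqrt k}+\frac{\lambda^2}{k}+\frac1v\Big).$$

For $\beta=g^{1/5}$ this is $o(1)$, since $\sqrt k\ge g^{1/4}$ and $\lambda=g^{o(1)}$. Simulating the algorithm therefore distinguishes the two cases. Finally, $v\le n\le2v^2$, so $g^{1/5}\ge n^{1/(\log\log n)^{c_1+1}}$ for large $v$. $\square$

On these same networks, Theorem 2.1 gives a constant-factor approximation for finding the exact shortest route. The tolerance creates cheap policies that are computationally hard to find.

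**Learning from Snapshots.** A *snapshot* is an independent draw of the length vector $X$. With exact probes, a posterior sample is a fresh snapshot in which the probed edges are overwritten by their observed lengths.

**Theorem 3.3.** *Suppose probes are exact, and the algorithm is given only the routes, snapshots, and a bound $K\ge\mathrm{OPT}_{\rm edge}$.*

*(a) With $O(K/(\gamma\delta)+1/\gamma^2)$ snapshots, it can achieve failure probability $(1+\gamma)\delta$ using $O(K/\gamma)$ path probes in expectation.*

*(b) Let $K\ge1$ be an integer, $\delta\le1/32$ and $n\ge\max(K,12)$. On $n+1$ parallel edges, suppose an algorithm uses at most $K/(32\delta)$ snapshots and has failure probability at most $2\delta$ whenever $\mathrm{OPT}_{\rm edge}\le K$. Then it makes at least $n/4$ probes in expectation on one such instance.*

*Proof.* For (a), apply Theorem 2.5 to the path version with $N=\lceil2K/(u\delta)\rceil$. It uses $2N+M$ snapshots.

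For (b), let edge $0$ have length 1. Choose a uniformly random $K$-subset $A$ of $\{1,\dots,n\}$. Each $e\in A$ is independently *short*, with length $e/(n+1)$, with probability $p=8\delta/K$. All remaining lengths are 2. Probing $A$ identifies the shortest edge, so $\mathrm{OPT}_{\rm edge}\le K$.

Let $B\subseteq A$ be the edges that are short in some snapshot. Then $\mathbb E|A\setminus B|\ge3K/4$. Let $S$ consist of the edges that the algorithm probes or outputs when no edge is currently short. This set depends only on the snapshots and the coins. Given these, each edge outside $B$ lies in $A$ with probability at most $K/n$, by symmetry.

The algorithm fails whenever there is exactly one short edge and it lies outside $S$. Since $(1-p)^K\ge3/4$,

$$2\delta\ge p(1-p)^{K-1}\,\mathbb E|A\setminus(B\cup S)|\ge6\delta\Big(\frac34-\frac{\mathbb E|S|}{n}\Big).$$

Hence $\mathbb E|S|\ge5n/12$. No edge is short with probability at least $3/4$, so the expected number of probes is at least $\frac34(5n/12-1)\ge n/4$. This is an average over $A$, so it holds for some $A$. $\square$

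## 4 Conclusion

We showed that probing where two posterior samples disagree is an $O(h)$-approximation for identifying the exact shortest route under independent edges, with a small slack in the failure probability. Under the stated complexity assumptions, the factor $h$ is optimal and the guarantee cannot extend to approximately shortest routes. Three questions remain open. Can the slack $1+\gamma$ be removed? Can the failure probability be controlled at every stopping state? Do planar networks admit a ratio much smaller than $h$?

## Broader Impact

The policy needs only a sampler and an existing shortest path routine, so it may help reduce the load on traffic servers. Its guarantees assume independent edges and accurate distributions. We have not evaluated it on traffic data.

## References

H. Al-Thani and V. Nagarajan. Identifying approximate minimizers under stochastic uncertainty. arXiv:2504.17019, 2025.

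M. Bhardwaj, S. Choudhury, B. Boots, and S. Srinivasa. Leveraging experience in lazy search. arXiv:2110.04669, 2021.

A. Bhaskara, S. Gollapudi, K. Kollias, and K. Munagala. Adaptive probing policies for shortest path routing. NeurIPS, 2020.

G. Blanc, J. Lange, and L.-Y. Tan. Query strategies for priced information, revisited. SODA, 2021.

S. Chaplick, M. M. Halldórsson, M. S. de Lima, and T. Tonoyan. Query minimization under stochastic uncertainty. *Theoretical Computer Science*, 2021.

L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen. Combinatorial pure exploration of multi-armed bandits. NeurIPS, 2014.

H. Diwan, L. Hellerstein, S. Khanna, and J. Song. Stochastic minimum spanning tree identification with binary weights. arXiv:2610.40844, 2026.

R. Ghuge, J. Moondra, and M. Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.

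S. Guha and K. Munagala. Stochastic regret minimization via Thompson sampling. COLT, 2014.

N. Haghtalab, S. Mackenzie, A. D. Procaccia, O. Salzman, and S. Srinivasa. The provable virtue of laziness in motion planning. ICAPS, 2018.

B. Hou, S. Choudhury, G. Lee, A. Mandalika, and S. Srinivasa. Posterior sampling for anytime motion planning on graphs with expensive-to-evaluate edges. ICRA, 2020.

K. Jang, J. Komiyama, and K. Yamazaki. Fixed confidence best arm identification in the Bayesian setting. NeurIPS, 2024.

K. Karntikoon, Y. Shen, S. Gollapudi, K. Kollias, A. Schild, and A. Sinop. First passage percolation with queried hints. arXiv:2403.10640, 2024.

E. Lee. Improved hardness for cut, interdiction, and firefighter problems. ICALP, 2017.

P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. STOC, 2017.

E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. ESA, 2006.

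R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio. Every decision tree has an influential variable. FOCS, 2005.

L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

D. Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 2020.

H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. COLT, 1992.

## A Omitted Proofs

### A.1 Proof of Claim 1

Let $\hat\nu$ be the empirical distribution of the $M$ sampled routes. Let $P^*$ maximize $\nu$, and let the output $\hat P$ maximize $\hat\nu$. The failure probability is $R+\mathbb E\,Z$, where $Z=\nu(P^*)-\nu(\hat P)\ge 0$.

Since $\hat\nu(\hat P)\ge\hat\nu(P^*)$, we have $Z\le\sqrt2\,\|\hat\nu-\nu\|_2$. By (2),

$$\mathbb E\,Z^2\le\frac2M\Big(1-\sum_P\nu(P)^2\Big)\le\frac{4R}{M}.$$

If $R\ge1/4$, then $\mathbb E\,Z\le2\sqrt{R/M}\le4R/\sqrt M$. If $R<1/4$, then $Z$ is either zero or at least $1/2$, so $\mathbb E\,Z\le2\,\mathbb E\,Z^2\le8R/M$. In both cases $\mathbb E\,Z\le8R/\sqrt M\le uR$. $\square$

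### A.2 Proof of Theorem 2.1

It remains to specify line 1. Let $f(N)$ be the failure probability with $N$ rounds, and let $N^*=b\cdot\mathrm{OPT}_{\rm edge}/(u\delta)$. We may assume $D\ge1$, since otherwise $Q$ is constant. By Theorem 2.5, $f(N)\le(1+\gamma/4)\delta$ for all $N\ge N^*$.

For $j=0,1,\dots$, simulate the algorithm with $2^j$ rounds on $L_j$ independent draws of the records. Choose $N=2^j$ for the first $j$ whose empirical failure rate is at most $(1+\gamma/2)\delta$. These simulations make no real probes.

Put $\eta_j=\gamma\delta\,4^{-j}/8$ and take $L_j=\lceil C\log(1/\eta_j)/(\gamma^2\delta)\rceil$ for a large absolute constant $C$. By Chernoff bounds, each of the following errors has probability at most $\eta_j$:

- rejecting $j$ when $f(2^j)\le(1+\gamma/4)\delta$;
- accepting $j$ when $f(2^j)\ge(1+3\gamma/4)\delta$.

The chosen $N$ is independent of the real records and of the coins used in lines 2–6. The overall failure probability is therefore at most

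$$(1+3\gamma/4)\delta+\sum_j\eta_j\le(1+\gamma)\delta.$$

Let $j^*$ be the least index with $2^{j^*}\ge N^*$. For $j\ge j^*$, the search passes stage $j$ with probability at most $\eta_j$. Thus

$$\mathbb E\,N\le2^{j^*}+\sum_{j\ge j^*}2^{j+1}\eta_j=O(N^*).$$

The probe bound in Theorem 2.5 is linear in $N$, so the expected number of probes is $O(b\cdot\mathrm{OPT}_{\rm edge}/\gamma)$. Substituting $b=2$ and $b=8D/u$ gives parts (a) and (b).

Finally, stage $j$ takes $O(nL_j(2^j+M))$ steps, and stage $j>j^*$ is reached with probability $O(4^{-j})$. The expected running time is therefore polynomial in $n$, $\mathrm{OPT}_{\rm edge}$, $1/\delta$ and $1/\gamma$. $\square$
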